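# SOLVING THE ZAKAI EQUATION AT ALMOST THE COST OF ONE MONTE CARLO SIMULATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A particle filter with error ε moves about ε⁻² particles during every unit of time. We show that essentially one such simulation can serve for all time. Consider a stationary Markov signal on an arbitrary Polish space, with transition density bounded above and below, observed through a bounded measurable ℝᵐ-valued sensor in independent Gaussian noise. In continuous time, assume also that the signal is reversible or satisfies a sector condition. For every θ > 0 we construct a recursive filter of size O(ε^{−θ}), calibrated once on O(ε^{−2−θ}) simulated states, whose error is at most ε uniformly over t ≥ 1. It uses a finite family of functions of the state that does not depend on ε. In discrete time, T observations are filtered in O((T+ε⁻²)ε^{−θ}) operations, and their likelihood is estimated to a fixed relative error in O(T^{1+θ}) operations. The corresponding particle costs are Tε⁻² and T². On a fixed time interval no mixing is needed. For sectorial signals with square integrable initial density, we determine the worst-case number of functions needed to represent the solution of the Zakai equation in L². It is exp((4+o(1)) Λ log log Λ / log Λ), where Λ = log(1/ε), independently of the state space.

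**Key words.** nonlinear filtering, Zakai equation, particle filters, finite-dimensional filters, Wiener chaos, computational complexity

**AMS subject classifications.** 93E11, 60G35, 65C05, 41A46

## 1. Introduction.

Let $X$ be a Markov process, the signal, which is seen only through

$$Y_t=\int_0^t h(X_s)\,ds+W_t,\qquad t\ge 0,$$

where $W$ is an independent $m$-dimensional Brownian motion. The conditional law of $X_t$ given the observations is $\pi_t(\varphi)=p_t(\varphi)/p_t(1)$. Here $p_t$ solves the Zakai equation, and its mass $p_t(1)$ is the likelihood of the observations.

Crisan, Gaines, and Lyons [12] approximated $p_t$ by particles that move like the signal and branch with minimal variance. They argued that in high dimensions one should approximate statistics rather than densities, and their algorithm needs only a simulator of the signal. This generality has a price. For a mixing signal, a particle filter reaches error $\varepsilon$ uniformly in time with about $\varepsilon^{-2}$ particles [15], so that $T$ units of time cost $T\varepsilon^{-2}$. A relative error $\delta$ in the likelihood takes about $T/\delta^2$ particles [6], [9], and so costs $T^2/\delta^2$.

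We show that the two factors in these costs can be added instead of multiplied, with no smoothness and no restriction on the state space. Throughout, $h$ is bounded and measurable, $m$ is fixed, and the signal has an invariant probability $\mu$. In continuous time we assume a sector condition, which every reversible signal satisfies. Write $\Lambda=\log(1/\varepsilon)$. There are three results.

First, consider a fixed time interval and an initial density in $L^2(\mu)$. There is one linear stochastic differential equation, *the same for all such signals and sensors with given bounds*, from which the solution of the Zakai equation is read off linearly with error of order $\varepsilon$ at each positive time. Its dimension is

$$\exp\Big((4+o(1))\,\frac{\Lambda\log\log\Lambda}{\log\Lambda}\Big)=\varepsilon^{-o(1)}. \tag{1}$$

In the worst case, no expansion in fixed functions of the state achieves a constant smaller than 4 (Theorems 3.1 and 4.1).

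Second, suppose that the signal is stationary and its transition operator is compact. Then, for every $\theta>0$, a filter of size $O((T/\delta)^\theta)$ has relative error $\delta$, in probability, at each time in $[1,T]$ (Theorem 5.1).

Third, suppose that the signal is stationary and its transition density is bounded above and below. Then a filter of size $O(\varepsilon^{-\theta})$, calibrated once on $O(\varepsilon^{-2-\theta})$ simulated states, has error $\varepsilon$ at all times $t\ge1$. This is the main result (Theorem 6.1 and Corollary 6.2). In discrete time, where the sector condition is not needed, the total numbers of operations are as follows.

| | Particle filter | This paper |
|---|---|---|
| Filter at times $1,\dots,T$, error $\varepsilon$ | $T\varepsilon^{-2}$ | $(T+\varepsilon^{-2})\,\varepsilon^{-\theta}$ |
| Likelihood, relative error $\delta$ | $T^2/\delta^2$ | $(T/\delta^2)^{1+\theta}$ |

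Among methods based on simulation, the first bound is optimal up to the factor $\varepsilon^{-\theta}$. The second and third results use a *coarse system* of functions of the state, for example the indicators of a sufficiently fine finite partition. It depends on the signal and on $\theta$, but not on the accuracy or the horizon.

The method replaces branching by a projection onto the coarse system. The error of the projection is put back as a memory term. A fine enough coarse system makes this memory decay at any prescribed exponential rate. We then need the Zakai equation only on windows whose length is a small multiple of $\Lambda$. On such windows importance weights hardly degenerate, and the first result compresses the simulated paths into very few numbers.

Section 2 fixes the notation. In section 3 we construct the universal system, and in section 4 we prove that its dimension is optimal. Section 5 introduces the filter with memory, and section 6 contains the proof of the main result. The last section gives examples and states the limits of the results.

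The closest earlier work falls into the following groups.

- **Particle methods.** These give the best costs that we know of in the present generality. Quantization [28], cubature [13], and quasi-Monte Carlo [16] can be faster, but they use a Euclidean state space and regularity of the model.
- **Finite-dimensional filters.** Exact ones exist for special models [5] and fail to exist for others [17]. Our filters are approximate.
- **Wiener chaos expansions.** The separation of off-line from on-line work comes from [24]; see also [23], [30]. Those recursions use a basis of functions on the state space that has to be refined as $\varepsilon\to0$. A universal state with a model-dependent read-out is a classical idea in the theory of Volterra series [8].
- **Model reduction.** Fast decay of singular values is known for analytic systems with additive input [27], [29]. For multiplicative noise, [4] bounds the reduction error in terms of singular values. The framework of [22] gives algebraic decay for noncommuting operator equations. We use the Takenaka–Malmquist functions [18] and a summability argument of the kind found in [11].
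- **Memory kernels.** The identity behind section 5 is that of Mori [25] and Zwanzig [31], in the form used by the transfer tensor method [10]. For finite state spaces, filters are learned from short trajectories in [19].

## 2. The nonlinear filtering problem.

Let $E$ be a Polish space and let $h:E\to\mathbb R^m$ be Borel, with $|h|\le H$ and $H\ge1$. We treat two models.

In the *continuous model*, $X$ is a càdlàg time-homogeneous Markov process with transition semigroup $P_t$ and invariant probability $\mu$.

In the *discrete model*, $(X_k)$ is a Markov chain with kernel $P_1$ and invariant probability $\mu$. We put $X_t=X_{\lfloor t\rfloor}$ and consider only integer times. The observations then reduce to $y_k=Y_{k+1}-Y_k$, which is $h(X_k)$ plus a standard Gaussian vector, and $\pi_t$ is the law of $X_t$ given $y_0,\dots,y_{t-1}$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and $S_t$ for the adjoint of $P_t$. In the continuous model $S_t$ is a strongly continuous contraction semigroup, with generator $A$. We use the following conditions.

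**Condition S** (continuous model only). There is $K\ge0$ such that, on the complexified domain of $A$,
$$|\operatorname{Im}\langle Af,f\rangle|\le K\big(\|f\|^2-\operatorname{Re}\langle Af,f\rangle\big).$$

**Condition C.** $S_1$ is compact on $L^2(\mu)$.

**Condition M.** There is $\kappa$ such that $\kappa^{-1}\mu\le P_1(x,\cdot)\le\kappa\mu$ for all $x\in E$.

Reversible signals satisfy **S** with $K=0$. Condition **M** is the usual hypothesis for time-uniform particle estimates. It makes $S_1$ Hilbert–Schmidt, and so implies **C**.

Under the reference probability $\tilde P$, the process $Y$ is a Brownian motion independent of $X$; see [3]. Let $\mathcal Y_t$ be its filtration, and take a version of
$$L_{s,t}=\exp\Big(\int_s^t h(X_u)\cdot dY_u-\frac12\int_s^t|h(X_u)|^2du\Big)$$
that is jointly measurable in $(X,Y)$. Define positive random operators by
$$\langle Q_{s,t}f,\varphi\rangle=E_\mu[f(X_s)L_{s,t}\varphi(X_t)],$$
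where $E_\mu$ integrates over the stationary signal with $Y$ fixed. We apply $Q_{s,t}$ only to functions independent of the increments of $Y$ after time $s$. The Markov property gives $Q_{s,t}Q_{a,s}f=Q_{a,t}f$ almost surely.

If $\pi_0=f\mu$, then $p_t=(Q_{0,t}f)\mu$, and $p_t(1)=dP/d\tilde P$ on $\mathcal Y_t$. All simulations are independent of $(X,Y)$, and the expectations $E$ and $\tilde E$ include them.

For each signal path and each real $q\notin(0,1)$,
$$\tilde E[L_{s,t}^q\mid X]\le e^{q(q-1)H^2(t-s)/2}. \tag{2}$$
Jensen's inequality gives $\|Q_{s,t}f\|^2\le E_\mu[f(X_s)^2L_{s,t}^2]$. By Minkowski's inequality and (2),
$$\big(\tilde E\|Q_{s,t}f\|^q\big)^{1/q}\le e^{(q-1)H^2(t-s)/2}\|f\|,\qquad q\ge2. \tag{3}$$

In the continuous model, the equation $dL=L\,h\cdot dY$ and the stochastic Fubini theorem give the Zakai equation in mild form,
$$Q_{0,t}f=S_tf+\sum_{j=1}^m\int_0^tS_{t-s}\,h_j\,Q_{0,s}f\,dY^j_s. \tag{4}$$
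Iterating, and bounding the remainder by (3), we obtain the orthogonal expansion (cf. [24])
$$Q_{0,t}f=\sum_{D\ge0}\ \sum_{j_1,\dots,j_D}\ \int_{0<s_1<\dots<s_D<t}S_{t-s_D}h_{j_D}\cdots S_{s_2-s_1}h_{j_1}S_{s_1}f\;dY^{j_1}_{s_1}\cdots dY^{j_D}_{s_D}. \tag{5}$$

## 3. The universal system $Z$.

This section and the next concern the continuous model. In this section constants $c$ depend only on $m,H,K$.

**THEOREM 3.1.** *Fix $T,m,H,K$. For each small $\varepsilon$ there is a linear equation*
$$dZ=\mathsf A Z\,dt+\sum_{j=1}^m\mathsf B_jZ\,dY^j$$
*in $\mathbb R^n$, with $n$ at most (1), whose coefficients and deterministic initial value depend only on $\varepsilon,T,m,H,K$. It has the following property. For every signal satisfying* **S**, *every sensor with $|h|\le H$, and every $f\in L^2(\mu)$, there are $v_1,\dots,v_n\in L^2(\mu)$ such that*
$$\tilde E\Big\|Q_{0,t}f-\sum_iZ_i(t)v_i\Big\|^2\le\frac{\varepsilon^2\|f\|^2}{t},\qquad 0<t\le T. \tag{6}$$
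*For bounded $\varphi$, there are averages $\hat c_i$, computed from $\varepsilon^{-2-o(1)}$ simulated states of the stationary signal, such that*
$$\tilde E\Big|\langle Q_{0,t}f,\varphi\rangle-\sum_iZ_i(t)\hat c_i\Big|^2\le\frac{4\varepsilon^2\|f\|^2\|\varphi\|_\infty^2}{t},\qquad 0<t\le T. \tag{7}$$

When $\pi_0=f\mu$, an absolute error under $\tilde P$ is a relative error under $P$. Indeed, $E[|\xi|/p_t(1)]=\tilde E|\xi|$ for any $\xi$ determined by $\mathcal Y_t$ and the simulations.

We expand each semigroup factor in (5) in one basis of functions of time. Fix $\lambda\ge1$, and let $a_0,a_1,\dots$ list the blocks
$$(\lambda),\quad(\lambda,2\lambda),\quad(\lambda,2\lambda,4\lambda),\quad\dots$$
in order. Number the blocks from 0, and let $\iota(k)$ be the block containing the index $k$. Thus $k+1\le(\iota(k)+1)^2$. Put $b_k=\sqrt{2a_k}$, and let $e_k$ be the function on $[0,\infty)$ with Laplace transform
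$$\hat e_k(z)=\frac{b_k}{z+a_k}\prod_{i<k}\frac{z-a_i}{z+a_i}.$$
The product equals $1-\sum_{i<k}b_i\hat e_i(z)$, by induction. Hence
$$e_k'=-a_ke_k-b_k\sum_{i<k}b_ie_i,\qquad e_k(0)=b_k. \tag{8}$$
Finally, let $G_k=\int_0^\infty e_k(\tau)e^{-\lambda\tau}S_\tau\,d\tau=\hat e_k(\lambda-A)$.

**LEMMA 3.2.** *The functions $e_k$ form an orthonormal basis of $L^2(0,\infty)$, and $\tau e_k(\tau)^2\le2k+3$. Under* **S** *there is $\sigma=\sigma(K)<1$ such that*
$$\|G_k\|\le3\lambda^{-1/2}\sigma^{\iota(k)},\qquad e^{-\lambda\tau}S_\tau=\sum_ke_k(\tau)G_k\quad(\tau>0).$$

*Proof.* Any initial segment of (8) reads $e'=-\mathsf Te$, $e(0)=b$, where $\mathsf T$ is triangular with positive diagonal and $\mathsf T+\mathsf T^{\top}=bb^{\top}$. The Gram matrix $\mathsf G$ solves $\mathsf T\mathsf G+\mathsf G\mathsf T^\top=bb^\top$, whose only solution is the identity. The value $\lambda$ occurs infinitely often among the $a_k$. So the span of the $e_k$ contains every $\tau^ie^{-\lambda\tau}$, and it is dense.

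The Laplace transform of $\tau e_k'(\tau)$ is $-(z\hat e_k)'$, and
$$\frac{(z\hat e_k)'}{\hat e_k}=\frac{a_k}{z+a_k}+\sum_{i<k}\frac{2a_iz}{z^2-a_i^2}.$$
On the imaginary axis each term has modulus at most 1. By Plancherel's theorem, $\|\tau e_k'\|_{L^2}\le k+1$. Therefore
$$\tau e_k(\tau)^2=\int_0^\tau(e_k^2+2se_ke_k')\,ds\le2k+3.$$

Let $\Omega=\{z:\operatorname{Re}z\ge\lambda,\ |\operatorname{Im}z|\le K\operatorname{Re}z\}$, and put $\sigma^2=1-1/(2\sqrt{1+K^2})\ge1/2$. Take $z\in\Omega$, and choose $i\ge0$ such that $a=\lambda2^i\le|z|<2a$. Then
$$\Big|\frac{z-a}{z+a}\Big|^2=1-\frac{4a\operatorname{Re}z}{|z+a|^2}\le1-\frac{8}{9\sqrt{1+K^2}}\le\sigma^2.$$
This factor occurs at least $(\iota(k)-i)_+$ times in $\hat e_k$, and the other factors of the product have modulus at most 1. Also $|z+a_k|^2\ge2a_k|z|$, so
$$\frac{b_k}{|z+a_k|}\le\lambda^{-1/2}2^{-i/2}\le\lambda^{-1/2}\sigma^i.$$
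Thus $|\hat e_k|\le\lambda^{-1/2}\sigma^{\iota(k)}$ on $\Omega$.

We now use the theorem of Crouzeix and Palencia [14]. If $U$ is a bounded operator on a Hilbert space and $g$ is rational, with poles outside the closed numerical range of $U$, then $\|g(U)\|$ is at most $1+\sqrt2$ times the supremum of $|g|$ on that range. Take $U=(\lambda-A)^{-1}$ and $g(w)=\hat e_k(1/w)$.

For a unit vector $x=(\lambda-A)y$, the number $\zeta=\langle x,y\rangle/\|y\|^2$ lies in $\Omega$, by **S** and dissipativity. Moreover $|\zeta|\,\|y\|\le1$. So
$$\frac1{\langle Ux,x\rangle}=\frac{\zeta}{|\zeta|^2\|y\|^2}\in\Omega,$$
and the bound on $\|G_k\|$ follows.

Applied to a vector, the series in the lemma is an orthonormal expansion in $\tau$. By the two bounds it converges locally uniformly in $\tau>0$, so the identity holds at every such $\tau$. □

A *word* is a sequence $w=(k_0,j_1,k_1,\dots,j_D,k_D)$ with $D\ge0$, $k_i\ge0$, and $1\le j_i\le m$. Define
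$$Z_{(k)}(t)=e_k(t),\qquad Z_{(w,j,k)}(t)=\int_0^te_k(t-s)Z_w(s)\,dY_s^j,$$
$$v_w=G_{k_D}h_{j_D}\cdots G_{k_1}h_{j_1}G_{k_0}f.$$
By (8),
$$dZ_{(w,j,k)}=-\Big(a_kZ_{(w,j,k)}+b_k\sum_{i<k}b_iZ_{(w,j,i)}\Big)dt+b_kZ_w\,dY^j. \tag{9}$$

**PROPOSITION 3.3.** *There is $c_0=c_0(m,H,K)$ with the following property. Let $\nu,\varepsilon\in(0,\frac12]$ and $T>0$, and put*
$$\lambda=\lambda_\nu=(c_0/\nu^2)^{2/\nu},\qquad \Xi=e^{\lambda T}/\varepsilon.$$
*Then (6) and (7) hold for a universal system of dimension $n\le\Xi^{\nu/(1-\nu)}$. The averages use at most $c\,n^2\,\Xi^2\log^4\Xi$ simulated states.*

*Proof.* By the Itô isometry, $\tilde EZ_w(t)^2$ is the convolution of the probability densities $e_{k_0}^2,\dots,e_{k_D}^2$, evaluated at $t$. Multiply it by $t=\tau_0+\dots+\tau_D$, and apply Lemma 3.2 to one factor in each term. This gives
$$t\,\tilde EZ_w(t)^2\le\sum_i(2k_i+3)\le\prod_i(2k_i+3). \tag{10}$$
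Choose $c_1=c_1(H,K)$ such that $3H\sqrt{2k+3}\,\sigma^{\iota(k)/2}\le c_1$ for all $k$. Set
$$\omega_k=c_1\lambda^{-1/2}\sigma^{\iota(k)/2},\qquad\omega(w)=\prod_{i=0}^D\omega_{k_i}.$$
Then
$$\big(\tilde E\|Z_w(t)v_w\|^2\big)^{1/2}\le t^{-1/2}\omega(w)\|f\|. \tag{11}$$

Block $i$ has $i+1$ elements, and $1-\sigma^{\nu/2}\ge\nu(1-\sqrt\sigma)$. With $c_0=2mc_1(1-\sqrt\sigma)^{-2}$ we obtain
$$m\sum_k\omega_k^\nu=mc_1^\nu\lambda^{-\nu/2}(1-\sigma^{\nu/2})^{-2}\le\tfrac12.$$
Summing over the length of the word gives
$$\sum_w\omega(w)^\nu\le1. \tag{12}$$
We also have $\omega_k\le\frac12$ and $\lambda\ge H^2$.

Insert the series of Lemma 3.2 in (5). By (11) and (12),
$$Q_{0,t}f=e^{\lambda t}\sum_wZ_w(t)v_w,$$
with absolute convergence in $L^2(\tilde P;L^2(\mu))$.

Put $\delta=\Xi^{-1/(1-\nu)}$ and $\mathcal W=\{w:\omega(w)\ge\delta\}$. By (12),
$$n=|\mathcal W|\le\delta^{-\nu},\qquad\sum_{w\notin\mathcal W}\omega(w)\le\delta^{1-\nu}=\varepsilon e^{-\lambda T}.$$
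The set $\mathcal W$ is closed under lowering the last index and under deleting the last pair $(j,k)$. By (8) and (9), the processes $e^{\lambda t}Z_w(t)$, $w\in\mathcal W$, therefore solve a closed linear equation with constant coefficients. This proves (6).

For (7), let $V$ be a stationary copy of the signal. Let $\tau_0,\tau_1,\dots$ be independent exponential variables of rate $2\lambda$, independent of $V$, and put $t_i=\tau_0+\dots+\tau_i$. Define
$$\xi_w=f(V_0)\,\varphi(V_{t_D})\prod_{i=1}^Dh_{j_i}(V_{t_{i-1}})\prod_{i=0}^D\frac{e^{\lambda\tau_i}e_{k_i}(\tau_i)}{2\lambda}.$$
The Markov property gives $E\xi_w=\langle v_w,\varphi\rangle$. Since $\|e_k\|_{L^2}=1$,
$$E\xi_w^2\le H^{2D}(2\lambda)^{-D-1}\|f\|^2\|\varphi\|_\infty^2\le\|f\|^2\|\varphi\|_\infty^2.$$
Let $\hat c_w$ be the mean of $\xi_w$ over $N$ independent copies of $(V,\tau)$, the same copies for all $w$.

Words in $\mathcal W$ have $D+1\le c\log\Xi$ and $k_i\le c\log^2\Xi$. So each path is read at no more than $c\log\Xi$ times. The first bound in (10) gives $t\,\tilde EZ_w(t)^2\le c\log^3\Xi$. Replacing $\langle v_w,\varphi\rangle$ by $\hat c_w$ thus adds a root mean square error of at most
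$$c\,e^{\lambda T}n\,(Nt)^{-1/2}(\log\Xi)^{3/2}\|f\|\,\|\varphi\|_\infty.$$
It suffices to take $N$ of order $n^2\Xi^2\log^3\Xi$. □

*Proof of Theorem* 3.1. Fix $\zeta>0$ and take $\nu=(4+\zeta)\log\log\Lambda/\log\Lambda$. Then
$$\log\lambda_\nu\le\Big(\frac4{4+\zeta}+o(1)\Big)\log\Lambda,$$
so $\lambda_\nu=o(\Lambda)$. Hence $\Xi=\varepsilon^{-1-o(1)}$ and $\log n\le(1+o(1))\nu\Lambda$. Now let $\zeta$ tend to zero sufficiently slowly with $\varepsilon$. □

## 4. The optimality of the dimension.

The next result applies to every method that writes the solution as a combination of fixed functions. The functions may depend on the model, and their coefficients may be arbitrary functionals of $Y$.

**THEOREM 4.1.** *Let $m=1$ and $\zeta\in(0,1)$. For every sufficiently small $\varepsilon$ there are a reversible finite Markov chain, a sensor with values $\pm1$, and a probability density $f$ such that*
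$$\tilde E\operatorname{dist}(Q_{0,1}f,\mathcal V)^2>\varepsilon^2\|f\|^2$$
*for every subspace $\mathcal V\subset L^2(\mu)$ with*
$$\dim\mathcal V\le\exp\Big(4(1-\zeta)\frac{\Lambda\log\log\Lambda}{\log\Lambda}\Big).$$

*Proof.* Set
$$d=\lfloor(\log\Lambda)^{2-\zeta}\rfloor,\qquad D=\Big\lfloor\frac{(2-\zeta)\Lambda}{\log\Lambda}\Big\rfloor,\qquad\varrho=\frac\Lambda{d^2},\qquad\alpha=(d+1)\varrho.$$
Then $\alpha=o(\Lambda)$ and $D\sqrt d=o(\Lambda)$. Since $(2-\zeta)^2>4(1-\zeta)$, we have $\dim\mathcal V<d^D$ for small $\varepsilon$. We use the geometric spacing of Newman [26]:
$$\vartheta_k=(\Lambda+2\alpha)e^{k/\sqrt d},\qquad\gamma_k=\vartheta_k-\Lambda-\alpha>0,\qquad0\le k\le d.$$

*The chain.* A state is $(v,s_0,s_1)$, where $v$ is a vertex of the rooted $d$-ary tree of depth $D$ and $s_0,s_1\in\{\pm1\}$. Indices of signs are read modulo 2, and $h=s_0s_1$. To redraw a sign means to replace it by an independent uniform sign. The transitions are as follows.

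1. Each edge between depths $i-1$ and $i$ is crossed, in either direction, at rate $\varrho$. The crossing keeps $s_i$ and redraws $s_{i-1}$.
2. At a vertex of depth $i\ge1$ that is the $k$th child of its parent, $s_i$ is redrawn at rate $\gamma_k$.
3. Both signs are redrawn at rate $\varrho$ at the root, and at rate $d\varrho$ at each leaf.

The generator is symmetric, and $\mu$ is uniform. Transitions 1 and 3 have total rate $\alpha$ at every vertex. Let $f$ be the probability density proportional to $1_{\rm root}(1+s_0)$.

The spaces $\mathcal H_i=\{g(v)s_i\}$ are invariant under the semigroup, and multiplication by $h$ exchanges them without changing $g$. On $\mathcal H_i$, edges that redraw $s_i$ act only as killing. The generator on $\mathcal H_i$ therefore splits into isolated vertices and stars. Each star consists of a vertex whose depth has the parity of $i-1$, together with its children.

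On every star, the diagonal entries are $-\alpha$ at the center and $-\alpha-\gamma_k$ at child $k$. The entry between the center and a child is $\varrho$. Let $F_k(\tau)$ be the entry of the semigroup of a star between its center and child $k$. Then $F=(F_1,\dots,F_d)$ satisfies $|F|\le1$.

Let $\Pi$ be the orthogonal projection onto the functions in $\mathcal H_D$ supported on the leaves. We identify its range with $(\mathbb R^d)^{\otimes D}$. Only the component of $f$ in $\mathcal H_0$ can reach this range, and that component has norm $\|f\|/\sqrt2$. The root is isolated in $\mathcal H_0$, and each later semigroup factor changes the depth by at most one. Hence
$$\Pi S_{\tau_D}h\cdots S_{\tau_1}hS_{\tau_0}f=2^{-1/2}\|f\|\,e^{-\alpha\tau_0}\,F(\tau_1)\otimes\dots\otimes F(\tau_D). \tag{13}$$

*The Gram matrix.* We claim that, for an absolute constant $c$,
$$\mathcal G:=\int_0^\infty F(\tau)F(\tau)^\top e^{-2\Lambda\tau}d\tau\ \ge\ \Lambda^{-1}e^{-c\sqrt d}\,I. \tag{14}$$
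Solving the resolvent equation on a star gives
$$\hat F_k(z)=\frac{\varrho\,g(z)}{z+\alpha+\gamma_k},\qquad\frac1{g(z)}=z+\alpha-\sum_{k=1}^d\frac{\varrho^2}{z+\alpha+\gamma_k}.$$
For $z=\Lambda+i\xi$ we have $|1/g(z)|\le|z|+2\alpha\le\sqrt2\,|i\xi+\vartheta_0|$. By Plancherel's theorem, every unit vector $x\in\mathbb R^d$ satisfies
$$x^\top\mathcal Gx\ge\frac{\varrho^2}2\Big\|\sum_{k=1}^dx_k\frac{e^{-\vartheta_0\tau}-e^{-\vartheta_k\tau}}{\vartheta_k-\vartheta_0}\Big\|_{L^2(0,\infty)}^2.$$

By Cauchy's determinant formula [7, section 4.2], the distance from $e^{-\vartheta_k\tau}$ to the span of the other exponentials is
$$\frac1{\sqrt{2\vartheta_k}}\prod_{l\ne k}\frac{|\vartheta_k-\vartheta_l|}{\vartheta_k+\vartheta_l}=\frac1{\sqrt{2\vartheta_k}}\prod_{l\ne k}\tanh\frac{|k-l|}{2\sqrt d}\ \ge\ \frac{e^{-\pi^2\sqrt d/2}}{\sqrt{2\vartheta_k}}.$$
The last step uses $\int_0^\infty\log\coth u\,du=\pi^2/8$. Choosing $k$ with $x_k^2\ge1/d$, we obtain
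$$x^\top\mathcal Gx\ge\frac{\varrho^2e^{-\pi^2\sqrt d}}{4d\,\vartheta_d^3},$$
which implies (14).

*Conclusion.* Choose a unit vector $x\in(\mathbb R^d)^{\otimes D}$ orthogonal to $\Pi\mathcal V$. It is then orthogonal to $\mathcal V$. Keep only the term of order $D$ in (5) and use (13):
$$\tilde E\operatorname{dist}(Q_{0,1}f,\mathcal V)^2\ge\frac{\|f\|^2e^{-2\alpha}}2\int_{\tau_1+\dots+\tau_D\le1}\Big\langle x,\bigotimes_iF(\tau_i)\Big\rangle^2e^{-2\Lambda\sum_i\tau_i}\,d\tau.$$
By (14), the integral over all of $\mathbb R_+^D$ is at least $\Lambda^{-D}e^{-cD\sqrt d}$. The integral over $\sum_i\tau_i>1$ is at most $e^{-\Lambda}\Lambda^{-D}$. The right-hand side is therefore at least $\|f\|^2e^{-(2-\zeta)\Lambda-o(\Lambda)}$, which exceeds $\varepsilon^2\|f\|^2$. □

**REMARK 4.2.** Condition **S** cannot simply be dropped from Theorem 3.1. Let $X$ rotate at unit speed on $\mathbb R/\mathbb Z$, with $f=1$ and $h(x)=\cos(N\cos2\pi x)$. At $t=1$, the covariance of the first-order term in (5) has as eigenvalues the squared moduli of the Fourier coefficients of $h$. As $N\to\infty$ their sum tends to $1/2$, while their maximum tends to 0 by van der Corput's lemma. So for every $n$ there is a sensor for which no $n$-dimensional space has mean square error below $1/4$.

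## 5. The filter with memory.

From now on $\pi_0=\mu$. We consider either the discrete model, or the continuous model under **S**.

A *recursive filter* is a finite family of real variables. Between integer times they are constant or solve a linear equation driven by $Y$. The updates at integer times and the output use only arithmetic operations and comparisons. The *size* of the filter is the number of its variables plus the number of coefficients obtained by simulation.

In the discrete model we also count *operations*. One operation is an arithmetic operation or comparison, a draw from $\mu$ or $P_1(x,\cdot)$, or an evaluation of a given function of the state.

In this section we prove the following result, together with the estimate needed in section 6.

**THEOREM 5.1.** *In this setting assume* **C**, *and let $\theta>0$. There is a constant $C$, depending on the model and on $\theta$, with the following property. For $T\ge1$, $\delta\in(0,1)$, and Borel $\varphi$ with $|\varphi|\le1$, there is a recursive filter of size at most $C(T/\delta)^\theta$ such that*
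$$P\big(|\hat p_t(\varphi)-p_t(\varphi)|>\delta\,p_t(1)\big)\le\delta,\qquad1\le t\le T.$$
*The number of simulated states is polynomial in $T/\delta$.*

Given bounded Borel functions $f_1,\dots,f_r$, define $J:\mathbb R^r\to L^2(\mu)$ by $Jz=\sum_iz_if_i$, and put $R=I-JJ^*$. These functions and a vector $z_0$ form a *coarse system of tolerance $\eta$* if
$$Jz_0=1,\qquad\|R\|\le1,\qquad\|RS_1\|\le\eta.$$
Its *order* is the largest of $r$, $|z_0|$, and the numbers $\|f_i\|_\infty$.

**LEMMA 5.2.** *Let $\eta\in(0,1)$.*

(i) *Under* **C**, *take any refining sequence of finite partitions that generates the Borel $\sigma$-field. Every sufficiently late partition gives a coarse system of tolerance $\eta$.*

(ii) *Under* **M**, *there is such a system whose order is bounded in terms of $\kappa$ and $\eta$. If the density $k(x,\cdot)=dP_1(x,\cdot)/d\mu$ can be evaluated, one can be found with any prescribed probability less than 1. The number of draws and evaluations depends only on $\kappa$, $\eta$, and that probability.*

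(iii) *For every $\eta_1>0$ there is $\eta=\eta(\eta_1,H,K)$ such that every coarse system of tolerance $\eta$ satisfies*
$$\tilde E\|RQ_{0,1}g\|^2\le\eta_1^2\|g\|^2,\qquad g\in L^2(\mu). \tag{15}$$

*Proof.* (i) The conditional expectations $\Pi$ converge strongly to $I$. By compactness, $\|(I-\Pi)S_1\|\le\eta/2$ eventually. For each cell $E_i$ of positive mass, take any number $m_i>0$ with $|\mu(E_i)/m_i-1|\le\eta/2$. Then $f_i=m_i^{-1/2}1_{E_i}$ and $z_0=(m_i^{1/2})_i$ have the required properties.

(ii) Draw $x_1,\dots,x_N$ independently from $\mu$. Put $g_0=1$ and $g_i=N^{-1/2}k(x_i,\cdot)$ for $i\ge1$. The operator $\Gamma_N=\sum_{i\ge1}g_i\otimes g_i$ has mean $S_1S_1^*$, and
$$E\|\Gamma_N-S_1S_1^*\|_{HS}^2\le\kappa^2/N.$$
Let $J_0z=\sum_{i\ge0}z_ig_i$ and $\Gamma=J_0J_0^*\ge\Gamma_N$. Set
$$R_0=I-J_0(J_0^*J_0+\eta^2)^{-1}J_0^*=\eta^2(\Gamma+\eta^2)^{-1}.$$
Then $0\le R_0\le I$ and $\|R_0S_1\|^2\le\eta^2/4+\|\Gamma_N-S_1S_1^*\|$. For large $N$ we have $\|R_0S_1\|\le2\eta/3$ with high probability.

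Estimate $J_0^*J_0$ by an empirical Gram matrix $\hat{\mathsf G}$, using fresh draws, and take $J=J_0(\hat{\mathsf G}+\eta^2)^{-1/2}$. Then
$$\|R-R_0\|\le(1+\kappa)\eta^{-4}\|\hat{\mathsf G}-J_0^*J_0\|.$$
With enough draws this is at most $\eta/3$ with high probability. On these events $\|RS_1\|\le\eta$ and $0\le JJ^*\le2$, so $\|R\|\le1$. The functions defining $J$ are bounded by $(1+\kappa)/\eta$, and $1=Jz_0$ with $|z_0|^2=1+\eta^2$.

(iii) In the discrete model, $Q_{0,1}g=S_1(e^{h\cdot y_0-|h|^2/2}g)$. The left side of (15) is then at most $\eta^2e^{H^2}\|g\|^2$. In the continuous model, (3) and (4) bound it by
$$\Big(\eta^2+H^2e^{H^2}\int_0^1\|RS_\tau\|^2d\tau\Big)\|g\|^2.$$
Under **S**, $e^{-\tau}S_\tau$ extends to a holomorphic family of contractions on the sector $|\arg\tau|<\pi/2-\arctan K$ [21, Theorem IX.1.24]. For unit vectors $g,g'$, the function $e^{-\tau}\langle RS_\tau g,g'\rangle$ is bounded by 1 on this sector and by $\eta$ on $[1,\infty)$.

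By Montel's theorem and the identity theorem, the supremum of the moduli of all such holomorphic functions at a fixed $\tau>0$ tends to zero with $\eta$. Dominated convergence completes the proof. □

**LEMMA 5.3.** *For $\theta\in(0,1)$ there is $\gamma_0=\gamma_0(\theta,m,H,K)>0$ with the following property. Let $\varepsilon$ be small and let $f,\psi$ be bounded. There is a recursive filter of size at most $\varepsilon^{-\theta}$, calibrated on at most $\varepsilon^{-2-\theta}$ simulated states, that estimates $\langle Q_{0,t}f,\psi\rangle$ for $1\le t\le\gamma_0\Lambda$. Its root mean square error under $\tilde P$ is at most $2\varepsilon\|f\|_\infty\|\psi\|_\infty$. In the discrete model, the same two numbers bound the on-line and off-line operations, respectively.*

*Proof.* Let $\nu=\theta/10$. In the continuous model, apply Proposition 3.3 with $T=\gamma_0\Lambda$ and $\gamma_0=\nu/\lambda_\nu$. Then $\Xi=\varepsilon^{-1-\nu}$ and $n\le\varepsilon^{-3\nu}$, which gives the claim.

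In the discrete model, let $\mathbf h=(h(X_0),\dots,h(X_{t-1}))$ and $\mathbf y=(y_0,\dots,y_{t-1})$. The generating function of the Hermite polynomials gives
$$L_{0,t}=\sum_{\alpha\in\mathbb N^{mt}}\frac{\mathbf h^\alpha\operatorname{He}_\alpha(\mathbf y)}{\alpha!}.$$
Keep the terms with $|\alpha|\le D=\lceil3\Lambda\rceil$. Replace each coefficient $E_\mu[f(X_0)\mathbf h^\alpha\psi(X_t)]$ by its mean over $N=\lceil\varepsilon^{-2-\nu}\rceil$ simulated paths.

We may assume $|f|,|\psi|\le1$. By orthogonality, the squared bias is at most
$$\sum_{i>D}\frac{(H^2t)^i}{i!}\le e^{-D+eH^2t},$$
and the variance is at most $e^{H^2t}/N$. Both are at most $\varepsilon^2$ if $\gamma_0$ is small. The number of terms is at most
$$\sum_\alpha e^{\nu(D-|\alpha|)}=e^{\nu D}(1-e^{-\nu})^{-mt}\le\varepsilon^{-4\nu}$$
for small $\gamma_0$ and $\varepsilon$. Each monomial and each Hermite product costs $O(\Lambda)$ operations, and there are $O(\Lambda)$ values of $t$. □

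**The exact recursion.** Fix a coarse system and a function $\varphi$ with $|\varphi|\le1$. Let $Og\in\mathbb R^{r+2}$ list the inner products of $g$ with $f_1,\dots,f_r,1,\varphi$. A superscript $\circ$ selects the first $r$ rows of a vector or matrix, and $|\cdot|$ denotes the Euclidean or Frobenius norm.

A *pair* $(a,t)$ consists of an integer $a\ge0$ and a time $t\ge a+1$. Write $k=\lfloor t\rfloor-1$ and $Q_b=Q_{b-1,b}$, and define
$$C_{a,t}=OQ_{a,t}J,\qquad M_{a,t}=OQ_{k,t}(RQ_k)\cdots(RQ_{a+1})J.$$
The product of the brackets is empty when $a=k$. We also set $C^\circ_{a,a}=I$.

Insert $I=R+JJ^*$ successively at the times $k,k-1,\dots,a+1$. This gives the Mori–Zwanzig identity
$$C_{a,t}=\sum_{b=a}^kM_{b,t}\,C^\circ_{a,b}. \tag{16}$$
Let $\mathbf p_t=OQ_{0,t}1=C_{0,t}z_0$, and put $z_b=\mathbf p_b^\circ$ for $b\ge1$. The last two entries of $\mathbf p_t$ are $p_t(1)$ and $p_t(\varphi)$. By (16),
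$$\mathbf p_t=\sum_{b=0}^kM_{b,t}z_b. \tag{17}$$

**The algorithm.** Fix $\beta\in(0,\frac1{20}]$ and $\theta\in(0,1)$, and choose
$$q=5/\beta,\qquad\gamma=\min\{\gamma_0,(qH)^{-2}\},\qquad\eta_1=e^{-8/\gamma}.$$
Take a coarse system whose tolerance guarantees (15). Only now choose $\varepsilon$, and put
$$B=\varepsilon^{-\beta},\qquad\ell=\lceil\gamma\Lambda/2\rceil.$$
Call the pair $(a,t)$ *short* if $\lfloor t\rfloor-a\le\ell$, and *long* otherwise. For small $\varepsilon$, short pairs satisfy $t-a\le\gamma\Lambda$.

1. At each integer $a$, start the filters of Lemma 5.3 on the increments of $Y$ after $a$. They give estimates $\hat C_{a,t}$ for short pairs. The same simulated coefficients serve for every $a$.
2. For short pairs, compute, in decreasing order of $a$,
$$\hat M_{a,t}=\hat C_{a,t}-\sum_{b=a+1}^k\hat M_{b,t}\hat C^\circ_{a,b}.$$
For long pairs, put $\hat M_{a,t}=0$.
3. Put $\hat z_0=z_0$, and compute
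$$\hat{\mathbf p}_t=\sum_{b=0}^k\hat M_{b,t}\hat z_b,\qquad \hat z_b=\hat{\mathbf p}_b^\circ\quad(b\ge1).$$

Only the last $\ell+1$ starting times are in use. The size is therefore at most $\varepsilon^{-2\theta}$ for small $\varepsilon$. In the discrete model this also bounds the operations per step, and the off-line work is at most $\varepsilon^{-2-2\theta}$.

Write $\rho_{a,s}=\langle Q_{a,s}1,1\rangle$ and $\rho_s=\rho_{0,s}=p_s(1)$. For a fixed $t$, we consider only pairs $(a,s)$ with $s\in\{1,\dots,\lfloor t\rfloor-1\}\cup\{t\}$. There are at most $t^2$ of them. Let $\mathcal B_t$ be the event that $\rho_a\rho_{a,s}/\rho_s>B$ for at least one of these pairs.

**PROPOSITION 5.4.** *If $\varepsilon$ is small enough, in terms of $\beta,\theta,m,H,K$ and the order of the coarse system, then*
$$E\min\Big\{1,\frac{|\hat{\mathbf p}_t-\mathbf p_t|^2}{\rho_t^2}\Big\}\le B^{14}\varepsilon^2+P(\mathcal B_t),\qquad1\le t\le B^{1/4}. \tag{18}$$

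*Proof.* Constants $c$ depend on the quantities listed in the statement. We repeatedly use $ct^2\ell^2\le B$, which holds for small $\varepsilon$.

*The good event.* Let $\mathcal E$ be the event on which
$$\max\Big\{|M_{a,s}|,\ \rho_{a,s},\ \frac{\rho_a}{\rho_s}\Big\}\le B\ \text{ for all short pairs},\qquad\sum_{\text{long}}|M_{a,s}|\frac{\rho_a}{\rho_s}\le\varepsilon.$$
By stationarity, the increments of $Y$ on $[a,s]$ have under $P$ the density $\rho_{a,s}$ with respect to Wiener measure. Put $u=s-a$. Jensen's inequality and (2) give
$$E\rho_{a,s}^q=\tilde E\rho_{a,s}^{q+1}\le e^{q^2H^2u},$$
$$E(\rho_a/\rho_s)^q=\tilde E\big[\rho_a(\rho_s/\rho_a)^{1-q}\big]\le e^{q^2H^2u}.$$
In the second bound we used that, given $\mathcal Y_a$, the ratio $\rho_s/\rho_a$ is an average of $L_{a,s}$ over signal paths.

Apply (3) to the successive factors of $M_{a,s}$, and use $\|R\|\le1$. This gives
$$E|M_{a,s}|^q\le(\tilde E\rho_{a,s}^2)^{1/2}(\tilde E|M_{a,s}|^{2q})^{1/2}\le c\,e^{q^2H^2u}.$$
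The coarse system enters the constant $c$ but not the exponential rate. This is why $\gamma$ could be chosen first.

For short pairs, $e^{q^2H^2u}\le1/\varepsilon$. Since $B^{-q}=\varepsilon^5$, each of the three bounds defining $\mathcal E$ fails with probability at most $c\varepsilon^4$.

For a long pair, $M_{a,s}$ contains at least $\ell$ factors $RQ_b$. Under $\tilde P$ it is independent of $\rho_a$, and $\tilde E\rho_a=1$. By (15),
$$E\big[|M_{a,s}|\rho_a/\rho_s\big]=\tilde E\big[|M_{a,s}|\rho_a\big]=\tilde E|M_{a,s}|\le c\eta_1^\ell\le c\varepsilon^4.$$
Thus $P(\mathcal E^c)\le ct^2\varepsilon^3\le\varepsilon^2$.

*The error in the memory.* Let $\Delta^2=\sum_{\text{short}}|\hat C_{a,s}-C_{a,s}|^2$. Changing measure on each window and using Lemma 5.3, we get
$$E[\Delta^21_{\mathcal E}]\le\sum_{\text{short}}\tilde E\big[|\hat C_{a,s}-C_{a,s}|^2\rho_{a,s}1_{\{\rho_{a,s}\le B\}}\big]\le cBt^2\varepsilon^2. \tag{19}$$

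We now work on $\mathcal E\setminus\mathcal B_t$, and suppose for the moment that
$$B^6(\Delta+\varepsilon)\le\tfrac12. \tag{20}$$
Fix $s$, and restrict all indices to those $a$ for which $(a,s)$ is short. Form the block rows $\mathbf c=(C_{a,s})_a$ and $\mathbf m=(M_{a,s})_a$. Let $\mathcal C$ and $\mathcal M$ be the lower triangular block matrices with $(b,a)$ entries $C^\circ_{a,b}$ for $b\ge a$, and $M^\circ_{a,b}$ for $b>a$.

Identity (16) says that $\mathbf c=\mathbf m\mathcal C$ and $\mathcal C^{-1}=I-\mathcal M$. Step 2 of the algorithm says that $\hat{\mathbf c}=\hat{\mathbf m}\hat{\mathcal C}$, where $\hat{\mathcal C}$ also has identity blocks on its diagonal. Consequently
$$\hat{\mathbf m}-\mathbf m=\big[\hat{\mathbf c}-\mathbf c-\hat{\mathbf m}(\hat{\mathcal C}-\mathcal C)\big](I-\mathcal M).$$
Since $|\mathbf m|,|\mathcal M|\le\ell B$, it follows that
$$|\hat{\mathbf m}-\mathbf m|\le2\ell B\Delta\,\big(2\ell B+|\hat{\mathbf m}-\mathbf m|\big).$$
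By (20), $2\ell B\Delta\le\frac12$. Therefore
$$|\hat M_{a,s}-M_{a,s}|\le8\ell^2B^2\Delta\le B^3\Delta\quad\text{for short pairs}. \tag{21}$$

*Propagation of the error.* Put $d_s=\sum_{a\le s-1}(\hat M_{a,s}-M_{a,s})\hat z_a$. Subtract (17) from step 3. Induction on $\lfloor s\rfloor$, using (16), gives
$$\hat{\mathbf p}_s-\mathbf p_s=d_s+\sum_{1\le b\le s-1}C_{b,s}\,d_b^\circ. \tag{22}$$
Let $\chi_s=\max_{a\le s-1}|\hat z_a|/\rho_a$. By (21) and the definition of $\mathcal E$,
$$|d_s|/\rho_s\le(\ell B^4\Delta+\varepsilon)\chi_s.$$
Positivity of $Q_{b,s}$ gives $|C_{b,s}|\le c\rho_{b,s}$. Hence $|C_{b,s}|\rho_b/\rho_s\le cB$ outside $\mathcal B_t$. Now (22) yields
$$\frac{|\hat{\mathbf p}_s-\mathbf p_s|}{\rho_s}\le(1+ctB)(\ell B^4\Delta+\varepsilon)\chi_s\le B^6(\Delta+\varepsilon)\chi_s.$$

The exact vectors satisfy $|z_a|/\rho_a\le c_2$, where $c_2$ depends only on the order of the coarse system. By (20) and induction, $\chi_s\le2c_2$. We have proved that
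$$\min\{1,|\hat{\mathbf p}_t-\mathbf p_t|/\rho_t\}\le cB^6(\Delta+\varepsilon)\quad\text{on }\mathcal E\setminus\mathcal B_t.$$
With $c\ge2$, this inequality also holds when (20) fails. Square it, and use (19) and the bound on $P(\mathcal E^c)$, to obtain (18). □

*Proof of Theorem* 5.1. Lemma 5.2 supplies the coarse system. We have
$$E[\rho_a\rho_{a,s}/\rho_s]=\tilde E[\rho_a\rho_{a,s}]=1,$$
so $P(\mathcal B_t)\le T^2/B$.

Take $\beta=1/20$, and choose $\varepsilon$ so that $B=(c_3T/\delta)^4$, where $c_3\ge2$ is large enough for Proposition 5.4. By (18), the probability in the theorem is at most $\delta^{-2}(B^{-26}+T^2/B)\le\delta$. The size is at most $\varepsilon^{-2\theta}=(c_3T/\delta)^{160\theta}$, and $\theta$ was arbitrary. □

## 6. Uniform convergence and the cost of the filter.

In this section we prove the following results.

**THEOREM 6.1.** *Assume $\pi_0=\mu$ and* **M**. *In the continuous model assume also* **S**. *For every $\theta>0$ there is $\eta=\eta(\theta,m,H,K)>0$ with the following property. Suppose that a coarse system of tolerance $\eta$ is given. For $\varepsilon\in(0,1)$ and Borel $\varphi$ with $|\varphi|\le1$, there is a recursive filter such that*
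$$\sup_{t\ge1}E\,|\hat\pi_t(\varphi)-\pi_t(\varphi)|^2\le\varepsilon^2.$$
*Its size is at most $C\varepsilon^{-\theta}$. Its coefficients are computed, before any observation is made, from at most $C\varepsilon^{-2-\theta}$ simulated states. In the discrete model, the calibration and the outputs at times $1,\dots,T$ together take at most*
$$C\,(T+\varepsilon^{-2})\,\varepsilon^{-\theta}$$
*operations. The constant $C$ depends only on $\theta,m,H,K,\kappa$ and the order of the coarse system.*

By Lemma 5.2(ii), the order can itself be bounded in terms of $\theta,m,H,K,\kappa$. The constant then involves no other feature of the signal or of $E$.

**COROLLARY 6.2.** *Under the same assumptions, let $T\ge1$ and $\delta\in(0,1)$. There is an on-line estimator such that*
$$P\big(|\hat p_T(\varphi)-p_T(\varphi)|\le\delta\,p_T(1)\big)\ge0.99.$$
*It keeps at most $C(T/\delta^2)^\theta$ numbers and is calibrated on at most $C(T/\delta^2)^{1+\theta}$ simulated states. In the discrete model it takes at most $C(T/\delta^2)^{1+\theta}$ operations in total.*

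We first prove two lemmas. Exponential stability under mixing is classical [2]. We give a proof because the sensor is only measurable, so that $L_{0,1}$ need not be bounded over signal paths.

**LEMMA 6.3.** *Assume* **M**, *let $q\ge2$, and put $\kappa_q=\kappa^{2q}e^{2q^2H^2}$. For probability densities $g,g'$, let $G=Q_{0,1}g$ and $G'=Q_{0,1}g'$. Then*
$$\tilde E\int G^q\,(G')^{1-q}\,d\mu\le\kappa_q,$$
*and for $t\ge1$,*
$$\tilde E\big[\langle Q_{0,t}g,1\rangle^q\,\langle Q_{0,t}g',1\rangle^{1-q}\big]\le\kappa_q.$$

*Proof.* We have $G(x)=S_1g(x)\,E_{g\mu}[L_{0,1}\mid X_1=x]$, with $Y$ fixed, and $\kappa^{-1}\le S_1g\le\kappa$. For $s\notin(0,1)$, Jensen's inequality and (2) give
$$\tilde E\int G^sd\mu\le\kappa^{|s|}e^{s(s-1)H^2/2}.$$
The same holds for $G'$. The Cauchy–Schwarz inequality, with $s=2q$ and $s=2-2q$, proves the first claim.

As in [12, section 5], introduce the backward solution $\psi(x)=E_\mu[L_{1,t}\mid X_1=x]$. Under $\tilde P$ it is independent of $(G,G')$ and has mean 1. Also $\langle Q_{0,t}g,1\rangle=\int G\psi\,d\mu$. By Hölder's inequality,
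$$\Big(\int G\psi\,d\mu\Big)^q\Big(\int G'\psi\,d\mu\Big)^{1-q}\le\int G^q(G')^{1-q}\psi\,d\mu.$$
Taking expectations gives the second claim. □

For an integer $a\ge0$, let $\pi_{a,t}$ be the probability with density $Q_{a,t}1/\rho_{a,t}$. It is the exact filter restarted from $\mu$ at time $a$.

**LEMMA 6.4.** *Assume* **M** *and put $\delta_0=1/(4\kappa_2)$. For $|\varphi|\le1$ and $t\ge a$,*
$$E|\pi_t(\varphi)-\pi_{a,t}(\varphi)|\le2(1-\delta_0/4)^{\lfloor t-a\rfloor}.$$

*Proof.* For $g\in L^1(\mu)$ and a nonzero $g'\ge0$ in $L^1(\mu)$, let $\mathsf d(g,g')=\inf_{x\in\mathbb R}\|g-xg'\|_1$. We claim that, with $Q=Q_{0,1}$,
$$\tilde E\,\mathsf d(Qg,Qg')\le(1-\delta_0/4)\,\mathsf d(g,g'). \tag{23}$$
For $G,G'$ as in Lemma 6.3, we have $(\delta_0G'-G)_+\le\delta_0^2(G')^2/G$. Hence
$$\tilde E\int\min(G,\delta_0G')\,d\mu\ge\delta_0-\delta_0^2\kappa_2=\tfrac34\delta_0. \tag{24}$$

Fix $x$ and write $g-xg'=g_+-g_-$, where the two parts have masses $m_+$ and $m_-$. Changing the signs of $g$ and $x$ if necessary, assume $m_+\ge m_-$. We may also assume $m_+>0$.

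Choose $x'\ge0$ such that $x'g'$ has mass $\delta_0m_+$. Apply (24) to the normalizations of $g_+$ and $g'$, and use $|u-v|=u+v-2\min(u,v)$. This gives
$$\tilde E\|Q(g_+-x'g')\|_1\le m_+\big(1+\delta_0-\tfrac32\delta_0\big).$$
Since $\tilde E\|Qg_-\|_1=m_-$, we obtain
$$\tilde E\,\mathsf d(Qg,Qg')\le(1-\delta_0/2)m_++m_-\le(1-\delta_0/4)\|g-xg'\|_1.$$
This proves (23). Over a shorter interval the mean of $\mathsf d$ does not increase, because $\tilde E\|Q_{s,t}g\|_1\le\|g\|_1$.

For $g\ge0$, the multiple of $g'$ with the same mass as $g$ lies within $2\mathsf d(g,g')$ of $g$ in $L^1$. Changing measure and iterating (23), we find
$$E|\pi_t(\varphi)-\pi_{a,t}(\varphi)|\le2\tilde E\,\mathsf d(Q_{0,t}1,Q_{a,t}1)\le2(1-\delta_0/4)^{\lfloor t-a\rfloor}\,\tilde E\,\mathsf d(Q_{0,a}1,1).$$
The last expectation is at most $\tilde E\rho_a=1$. □

*Proof of Theorem* 6.1. Run the algorithm of section 5 with parameters $\beta$, $\theta_1$, and $\varepsilon_1$, so that $B=\varepsilon_1^{-\beta}$. Condition on $\mathcal Y_a$, and apply Lemma 6.3 with $g=1$ and $g'=Q_{0,a}1/\rho_a$. For every pair, short or long, this gives
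$$E(\rho_a\rho_{a,s}/\rho_s)^q=\tilde E\big[\rho_a\,\rho_{a,s}^q\,(\rho_s/\rho_a)^{1-q}\big]\le\kappa_q.$$
Thus $P(\mathcal B_t)\le t^2\kappa_q\varepsilon_1^5\le\varepsilon_1^2$ for $t\le B^{1/4}$ and small $\varepsilon_1$.

Estimate $\pi_t(\varphi)$ by $\hat p_t(\varphi)/\hat p_t(1)$ truncated to $[-1,1]$, or by 0 if $\hat p_t(1)\le0$. The error is at most $4\min\{1,|\hat{\mathbf p}_t-\mathbf p_t|/\rho_t\}$. By Proposition 5.4, its mean square is at most $B^{15}\varepsilon_1^2$ for $1\le t\le B^{1/4}$.

Let $t_0=\lceil8\delta_0^{-1}\log(1/\varepsilon_1)\rceil$. Then $2t_0\le B^{1/4}$ for small $\varepsilon_1$. Start a new run of the algorithm at every multiple of $t_0$, always with the same simulated coefficients, and discard it after time $2t_0$. For $t<2t_0$, report the output of the first run. For later $t$, report the output of the run started at the time $a$ with $t_0\le t-a<2t_0$. At most two runs are active.

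By stationarity, the reported value estimates $\pi_{a,t}(\varphi)$ with mean square error at most $B^{15}\varepsilon_1^2$. By Lemma 6.4 and $|\varphi|\le1$,
$$E|\pi_t(\varphi)-\pi_{a,t}(\varphi)|^2\le4\varepsilon_1^2.$$
Therefore
$$\sup_{t\ge1}E|\hat\pi_t(\varphi)-\pi_t(\varphi)|^2\le B^{16}\varepsilon_1^2=\varepsilon_1^{2-16\beta}.$$

Take $\varepsilon_1=\varepsilon^{1/(1-8\beta)}$. The size, and in the discrete model the work per step, is $O(\varepsilon_1^{-2\theta_1})$. The number of simulated states, and in the discrete model the off-line work, is $O(\varepsilon_1^{-2-2\theta_1})$. Sufficiently small $\beta$ and $\theta_1$ give the stated exponents. Values of $\varepsilon$ that are not small are covered by increasing $C$. □

*Proof of Corollary* 6.2. Put $\varepsilon=c_4\delta/\sqrt T$, with $c_4$ small. We take $\hat p_T(\varphi)=\hat p_T(1)\hat\pi_T(\varphi)$, so it suffices to control $\hat p_T(1)/p_T(1)$. Lemma 5.3 gives an estimate $\hat p_1(1)$ with
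$$E|\hat p_1(1)/p_1(1)-1|=\tilde E|\hat p_1(1)-p_1(1)|\le2\varepsilon.$$
It remains to estimate $p_T(1)/p_1(1)$.

*The continuous model.* We have [3]
$$\log\frac{p_T(1)}{p_1(1)}=\int_1^T\pi_t(h)\cdot dY_t-\frac12\int_1^T|\pi_t(h)|^2dt.$$
Replace $\pi_t(h)$ by the estimate of Theorem 6.1, applied to each $h_j/H$. Write $\xi_t=\hat\pi_t(h)-\pi_t(h)$. The error in the logarithm is
$$\int_1^T\xi_t\cdot(dY_t-\pi_t(h)\,dt)-\frac12\int_1^T|\xi_t|^2dt.$$
The innovation process remains a Brownian motion when the independent simulations are added to $\mathcal Y_0$. So the mean absolute error is at most $c(\varepsilon\sqrt T+\varepsilon^2T)$.

*The discrete model.* Given the past, $y_k$ has density
$$g_k(y)=\pi_k\big(e^{h\cdot y-|h|^2/2}\big)=\sum_{\alpha\in\mathbb N^m}\frac{\pi_k(h^\alpha)\operatorname{He}_\alpha(y)}{\alpha!}$$
with respect to the standard Gaussian law $\mathsf n$. Moreover $p_{k+1}(1)=p_k(1)g_k(y_k)$.

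Define $\hat g_k$ by keeping the constant term 1, estimating the coefficients with $1\le|\alpha|\le\Lambda$ by Theorem 6.1, and dropping the rest. This uses $O(\Lambda^m)$ filters.

Let $\xi_k=\hat g_k(y_k)/g_k(y_k)-1$. Since $\int\hat g_k\,d\mathsf n=1$, the $\xi_k$ are martingale differences. Their conditional second moments are
$$\int\frac{(\hat g_k-g_k)^2}{g_k}\,d\mathsf n\le e^{3H^2/2}\,\|\hat g_k-g_k\|_{L^4(\mathsf n)}^2,$$
by the Cauchy–Schwarz inequality, Jensen's inequality, and (2).

Gaussian hypercontractivity gives $\|\operatorname{He}_\alpha\|_{L^4(\mathsf n)}\le3^{|\alpha|/2}\sqrt{\alpha!}$ [20, Theorem 5.10]. Hence
$$(E\xi_k^2)^{1/2}\le c\sum_\alpha\frac{(\sqrt3H)^{|\alpha|}}{\sqrt{\alpha!}}\big(\varepsilon+1_{\{|\alpha|>\Lambda\}}\big)\le c\varepsilon,$$
where we used $1_{\{|\alpha|>\Lambda\}}\le\varepsilon e^{|\alpha|}$. It follows that
$$E\Big|\sum_{k=1}^{T-1}\xi_k\Big|\le c\varepsilon\sqrt T,\qquad E\sum_{k=1}^{T-1}\xi_k^2\le c\varepsilon^2T.$$
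The estimate $\prod_{k=1}^{T-1}\hat g_k(y_k)$ equals the true ratio times $\prod_k(1+\xi_k)$. When $\sum_k\xi_k^2\le\frac14$, this last product is positive, and its logarithm has modulus at most $|\sum_k\xi_k|+\sum_k\xi_k^2$.

In both models, Markov's inequality gives the probability bound once $c_4$ is small. The costs follow from Theorem 6.1, because $\varepsilon^{-\theta}$ times any fixed power of $\Lambda$ is $O((T/\delta^2)^\theta)$. □

**REMARK 6.5.** Both terms in $T+\varepsilon^{-2}$ are necessary for a method that knows the signal only through simulation and a coarse system. Producing $T$ outputs takes $T$ operations. For the other term, take $h=0$ and independent Bernoulli variables $X_k$ with unknown mean in $[\frac14,\frac34]$. Condition **M** holds, and the constant function is a coarse system of tolerance 0. Filtering then amounts to estimating the mean, which requires a number of draws of order $\varepsilon^{-2}$.

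## 7. Implementation and examples.

**7.1. Implementation.** The off-line stage simulates short independent paths of the stationary signal, with no branching, and keeps only a small number of averages. In the continuous model each path is read at the points of a Poisson process. No stochastic integral is computed along it. The on-line stage does not simulate the signal.

The results are asymptotic, and we report no numerical experiments. Our constants deteriorate quickly as $\theta\to0$. In a particular family of models, $H$, $m$, or $\kappa$ may grow with the dimension. The coarse system is an input to Theorem 6.1. It does not change with $\varepsilon$ or $T$, but we bound the cost of finding it only when the transition density can be evaluated. In the continuous model we bound the size of the filter and the number of simulated states, not the work of integrating (9) numerically. The bounds on total operations concern the discrete model.

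**7.2. Example 1.** The first example of [12] is an Ornstein–Uhlenbeck signal with sensor $\arctan x$. It is reversible and its semigroup is compact. Theorem 3.1 applies, and so does Theorem 5.1 when the signal is stationary. Condition **M** fails for this signal.

More generally, Theorem 3.1 applies to every nonexplosive diffusion
$$dX=-\nabla U(X)\,dt+\sqrt2\,dW'$$
in $\mathbb R^d$ with smooth $U$ and integrable $e^{-U}$. For given $m$, $H$, $T$, and $\varepsilon$, one system $Z$ serves for all $d$, all such $U$, and all sensors.

**7.3. Example 2.** Let $X$ consist of countably many independent Brownian motions on the unit circle, the $k$th run at speed $k$, started from the uniform law. The transition density at time 1 is a product of positive continuous factors of the form $1+O(e^{-k/2})$. So **M** holds, and **S** holds by reversibility. Theorem 6.1 therefore applies to this infinite-dimensional signal with any bounded measurable sensor.

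By Aronson's bounds [1], the theorem also applies to stationary, symmetric, uniformly elliptic diffusions in divergence form on a torus, with merely measurable coefficients.
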